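\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LD}{\textsc{LogDet}}
\newcommand{\CA}{\textsc{Cascade}}
\newcommand{\SD}{\textsc{SegDet}}
\newcommand{\SC}{\textsc{SegCascade}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Online Similarity Prediction\\ on Known and Unknown Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online problem of predicting whether two vertices of an $n$-vertex graph belong to the same class. We first treat similarity prediction with no graph and with noisy labels, and then reduce the graph problem to it. When the graph is {\em known}, this gives a polynomial-time algorithm with $\cO(\varphi\log(en/\varphi))$ expected mistakes, where $\varphi$ is the resistance-weighted cut-size. The bound is optimal up to a constant and does not depend on the number of classes. A second algorithm loses only a factor polylogarithmic in this bound, and needs $\cO(\log\log n)$ expected time per round. We then turn to graphs that are {\em unknown} and disclosed one path at a time. Here a deterministic algorithm with at most quadratic time per round makes $\cO(\Phi\log(en/\Phi))$ mistakes for cut-size $\Phi\le n$. This is again optimal, and replaces the bound $\cO(\Phi^4\log n)$ of Gentile, Herbster and Pasteris. All the algorithms are free of tuning and tolerate adversarial label noise.
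\end{abstract}

\section{Introduction}
In many networks it is easier to find out whether two individuals belong together than to name the group of either one. Online similarity prediction, as formulated by Gentile, Herbster and Pasteris~\cite{ghp13}, models learning from this kind of feedback. The vertices of a graph $G$ are divided into $K$ hidden classes. In each round the learner is shown two vertices, guesses whether their classes agree, and is told the answer. The graph is useful to the extent that few of its edges join different classes, so one looks for mistake bounds that scale with the size of this cut. In the {\em known} graph model the learner holds $G$ from the start. In the {\em unknown} graph model it only receives, with each pair, a connecting path chosen by the adversary.

Let $\Phi^G$ be the set of cut-edges, and $\varphi$ the sum of their effective resistances. For known graphs, \cite{ghp13} obtains $\cO(\varphi\log^3 n)$ expected mistakes in cubic time per round, and $\cO(\varphi^2\log^4 n)$ in time $\cO(\log^2 n)$. For unknown graphs the bound is $\cO(|\Phi^G|^4\log n)$. These results suggest that speed and ignorance of the graph each cost a polynomial factor in the cut-size. We show that neither does.

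\medskip
\noindent{\bf Our results. }
We give two algorithms, \SD\ and \SC, each of which works in both models. Table~\ref{tab} compares them with earlier bounds. \SD\ matches the worst-case lower bound up to a constant in both models, and each corrupted label adds at most $8$ to its bound. \SC\ is nearly linear in the cut-size while spending only $\cO(\log\log n)$ expected time per round beyond reading its input. On known graphs it therefore improves both the mistake bound and the running time of the Perceptron of~\cite{ghp13}. Neither algorithm needs to know $K$, the cut-size or the amount of noise.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Graph & Algorithm & (Expected) mistakes & Time per round\\
\hline
known & \cite[Proposition 1]{ghp13} & $\varphi\log K\log n$ & exponential\\
 & \cite[Theorem 3]{ghp13} & $\varphi\log^3 n$ & $n^3$\\
 & \cite[Theorems 3, 4]{ghp13} & $\varphi^2\log^4 n$ & $\log^2 n$\\
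 & \cite{lmht20} on the support tree of \cite{ghp13} & $\varphi\log^2 n$ & polynomial\\
 & \SD & $h(\varphi)$ & $\log\log n$, plus $n^2$ if mistaken\\
 & \SC & $h(\varphi)\log^8 h(\varphi)$ & $\log\log n$ (expected)\\
\hline
unknown & \cite[Theorem 5]{ghp13} & $\Phi^4\log n$ & $n^2$\\
 & \SD & $h(\Phi)$ & $\ell+\log\log n$, plus $n^2$ if mistaken\\
 & \SC & $h(\Phi)\log^8 h(\Phi)$ & $\ell+\log\log n$ (expected)\\
\hline
\end{tabular}
\caption{Noise-free bounds, up to constants. Here $\Phi=|\Phi^G|$, $\ell$ is the length of the supplied path, and $h(x)=x\ln(en/x)$ for $x\le n$, with $h(x)=n$ beyond. A path graph forces $\Omega(h(\varphi))=\Omega(h(\Phi))$ mistakes.}\label{tab}
\end{table}

There are two new ingredients. The first is a reduction that covers the graph by disjoint paths and treats each path as a single item. A path that contains a cut-edge looks like label noise, and it is halved once it has been involved in enough mistakes. Items are created so slowly that learning them accounts for only a fraction of all mistakes. The second is a learner for noisy items which uses no matrices. It contracts items at random through $\cO(\log\log n)$ layers, and each layer amplifies the noise by only a constant factor.

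\medskip
\noindent{\bf Related work. }
The closest work is~\cite{ghp13}, whose two models we adopt. Its use of Matrix Winnow~\cite{w07} was generalized to matrix completion with side information by Herbster, Pasteris and Tse~\cite{hpt20}, who also allow noise. Liu, Moridomi, Hatano and Takimoto~\cite{lmht20} then removed a logarithmic factor, for similarity prediction as well, by solving a log-determinant regularized program at each mistake. Running their method on the binary support tree used in~\cite{ghp13} gives $\cO(\varphi\log^2 n)$. This is the best polynomial-time bound in terms of $\varphi$ and $n$ that we can extract from the literature. We know of no later improvement for polylogarithmic time per round, or for unknown graphs. Similarity prediction in terms of cluster sizes is studied in~\cite{pvgh18}.

Several of our tools are borrowed. Rank-one log-determinant updates come from metric learning~\cite{dkjsd07}, and it was Christiano~\cite{c14} who showed that this regularizer removes the logarithm from the bounds of~\cite{hks12}. Proposition~\ref{p:logdet} is a closed-form version of that fact, and we do not claim its order of growth as new. Linearizing a random spanning tree is a technique from class prediction~\cite{hlp08,cgvz13}, as is the use of dyadic intervals of the resulting path~\cite{hlp08,hr19}. Our vertex weights follow Winnow~\cite{l88}; see~\cite{fk08} for a related use of paths in class prediction. Contraction with doubly exponential degree thresholds appears in parallel connectivity~\cite{asswz18} and incremental distance oracles~\cite{fnp23}, and paying for an expensive object with a small probability is familiar from online facility location~\cite{m01}. In those problems the input is not corrupted. The difficulty here is to keep one false edge from spoiling a large contracted set.

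We begin with the problem without a graph, on which everything else rests.

\section{Similarity prediction on noisy items}\label{s:items}

\noindent{\bf Preliminaries. }
We write $\log$ for $\log_2$, and $[\,\cdot\,]$ for the indicator of a statement. The label $0$ means {\sc similar} and $1$ means {\sc dissimilar}. Running times count arithmetic and word operations at unit cost.

In the {\em item game}, items are introduced over time. Each item has a hidden class, which is fixed when it is introduced. In each of finitely many rounds the learner receives two items $u,v$, possibly equal, predicts a label, and then sees a label. The round is {\em noisy} if the label seen differs from $[\mathrm{class}(u)\ne\mathrm{class}(v)]$. We let $N$ be the number of items, $M$ the number of mistakes, and $Z$ the number of mistaken rounds that are noisy. The adversary may base its choices on the entire past, including the learner's coin flips.

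\subsection{A learner with a linear bound}
The algorithm \LD\ keeps a matrix $W$ indexed by the items. It starts as the identity and is padded with the identity as items arrive. Given $(u,v)$, the algorithm sets $\bx=\be_u-\be_v$ and $p=\bx^\top W\bx$, and predicts $[p\ge3]$. After a mistake it updates
\begin{equation}\label{e:update}
W\leftarrow W-\frac{\sigma\,W\bx\bx^\top W}{12+\sigma p}\,,
\end{equation}
where $\sigma=1$ if the label is $0$ and $\sigma=-1$ if it is $1$.

\begin{proposition}\label{p:logdet}
In the item game, \LD\ satisfies $M\le 24N+4Z$. It predicts in time $\cO(1)$ and updates in time $\cO(N^2)$.
\end{proposition}

\subsection{A learner with fast updates}
Without noise, merging the items found to be similar gives at most $N-1$ mistakes. With noise, one false merge can cause many mistakes. The algorithm \CA\ (Algorithm~\ref{a:cascade}) therefore makes merges both rare and temporary. A {\sc similar} label leads to a link only with probability $1/k$, and a link expires after $8k$ uses in mistaken rounds. A false label thus buys the adversary only a constant expected number of uses of false links, however large $k$ is. This lets us roughly square $k$ from one layer to the next.

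\CA\ has layers $r=0,1,2,\ldots$, with parameters
\[
k_r=32\cdot2^{2^r},\qquad\text{so that}\quad k_0=64,\quad k_{r+1}=k_r^2/32 .
\]
Layer $0$ holds the items of the game and receives its pairs. The items of layer $r+1$ are created by layer $r$. Each item may hold one {\em primary} and one {\em secondary} link, each pointing to an item of the next layer. It starts with neither. An item is {\em bound} if it holds a primary link, and {\em free} otherwise. Each layer also keeps a graph $H$ on its free items, initially without edges. Between rounds, all degrees in $H$ are below $k_r$.

\begin{algorithm}[t]
\caption{Layer $r$ of \CA, with $k=k_r$, on the pair $(u,v)$.}\label{a:cascade}
Apply the first case that fits.
\begin{enumerate}
\item[(a)] {\em $u=v$.} Predict $0$.
\item[(b)] {\em Both items are free.} Predict $[uv\notin H]$. On a mistake, delete the edge $uv$ from $H$ if it is present, and insert it otherwise. If $u$ or $v$ now has degree $k$, take one such item $w$ and {\em resolve} it:
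\begin{itemize}
\item remove the $k$ edges at $w$;
\item then, with probability $1/k$, create an item $w'$ of layer $r+1$, give each of the $k$ former neighbors of $w$ a primary link to $w'$, and remove all edges at these neighbors.
\end{itemize}
\item[(c)] {\em One item, say $v$, is bound, and $u$ has no link.} Predict $1$. On a mistake, with probability $1/k$ give $u$ a secondary link to the target of the primary link of $v$. Whatever the coin shows, the mistake is charged to the primary link of $v$.
\item[(d)] {\em Otherwise.} Each item follows its primary link if it is bound, and its secondary link if it is free. Pass the two targets to layer $r+1$ and return its prediction. On a mistake, charge both links and let layer $r+1$ process the mistake.
\end{enumerate}
A link is deleted when it has been charged $8k$ times, and in no other way.
\end{algorithm}

\begin{theorem}\label{t:cascade}
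Let $B\ge2$, and suppose that the item game stops no later than the $B$-th mistake. Then \CA\ uses at most $\lceil\log\log B\rceil+1$ layers, and
\[
\E[M]\le 2^{10}\,\E[N]+2^{16}(\log B)^8\,\E[Z].
\]
\end{theorem}
The proofs are in Appendix~\ref{ap:items}. In both results the coefficient of $N$ is an absolute constant, which is what the next section exploits.

\section{Similarity prediction from graphs to items}\label{s:graphs}
Let $G=(V,E)$ be a connected graph on $n$ vertices, labeled by $\by\in\{1,\ldots,K\}^n$. To avoid trivialities we assume that $\by$ is not constant. An edge is a {\em cut-edge} if its endpoints have different classes, and $\Phi^G$ is the set of cut-edges. Their endpoints are the {\em boundary} vertices. The number $b$ of boundary vertices satisfies $b\le\min\{2|\Phi^G|,n\}$. The resistance-weighted cut-size is $\varphi=\sum_{(i,j)\in\Phi^G}R^G_{i,j}$, where $R^G$ denotes effective resistance. If $T$ is a uniformly random spanning tree of $G$, then $\varphi=\E[|\Phi^T|]$~\cite[Chapter 4]{lp16}.

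The label given to a pair $(i,j)$ is {\em corrupted} if it differs from $[y_i\ne y_j]$. We allow at most $L$ corrupted labels. The graph bounds of~\cite{ghp13} concern $L=0$. Our bounds use the function
\[
h(0)=0,\qquad h(x)=x\ln\frac{en}{x}\quad(0<x\le n),\qquad h(x)=n\quad(x>n).
\]
It is nondecreasing and concave, so $h(sx)\le s\,h(x)$ for $s\ge1$.

\subsection{A lower bound}
The usual binary search argument for class prediction on a path (see, e.g.,~\cite{cgv09}) carries over, and sets our target.

\begin{proposition}\label{p:lower}
Let $G$ be the $n$-vertex path, and let $1\le\kappa\le(n-1)/2$ and $L\ge0$ be integers. For every randomized algorithm that knows $G$, there are a two-class labeling with $|\Phi^G|=\varphi=\kappa$ and a sequence with at most $L$ corrupted labels on which
\[
\E[M]\ge\frac{\kappa}{2}\Bigl\lfloor\log\frac{n-1}{\kappa}\Bigr\rfloor+\frac L2=\Omega\bigl(h(\kappa)+L\bigr).
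\]
\end{proposition}

\subsection{The reduction}
Algorithm~\ref{a:segments} turns a learner for the item game into a learner on graphs. It receives with each pair a connecting path, which we may take to be simple by erasing loops. It maintains vertex-disjoint paths of $G$, called {\em segments}, and every segment it creates is a new item. Vertices outside all segments are {\em loose}. An endpoint of the query is represented by the first segment that we meet when walking from it along the supplied path.

This representation can be wrong for two reasons. The segment may contain a cut-edge, and we deal with this by halving segments. Or the walk may cross a cut-edge before it reaches a segment. We deal with this by raising the weights of the vertices walked over, until they are heavy enough to form a segment.

\begin{algorithm}[t]
\caption{The segment reduction.}\label{a:segments}
{\bf Parameters:} an item learner $\mathcal A$, and $\eps\in(0,1)$ with $1/\eps$ an integer.\\
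{\bf Initialization:} a dummy item $\bot$ and at most one segment; $m=0$; $a(x)=0$ for all $x\in V$.\\
The {\em weight} of a vertex $x$ is at all times $w(x)=a(x)+\eps m/n$.\\
{\bf For} each pair $(i,j)$, with a path $\pi$ from $i$ to $j$:
\begin{enumerate}
\item The {\em ends} of $\pi$ are its longest prefix and its longest suffix made of loose vertices. (They may be empty, and they coincide if all of $\pi$ is loose.) Turn each end of total weight at least $1$ into a segment. Let $X$ be the set of vertices in the ends that remain loose.
\item Let $u$ and $v$ be the segments containing the first and the last non-loose vertex of $\pi$. If there is no such vertex, let $u=v=\bot$. Predict as $\mathcal A$ does on $(u,v)$, and pass the label to $\mathcal A$.
\item On a mistake:
\begin{itemize}
\item set $a(x)\leftarrow a(x)+\eps\,w(x)$ for all $x\in X$, and then $m\leftarrow m+1$;
\item give one {\em strike} to each segment in $\{u,v\}$. If a segment with $s\ge2$ vertices now has $1/\eps$ strikes, cut it into two new segments with $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ vertices and no strikes.
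\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:reduction}
Run Algorithm~\ref{a:segments} on $(G,\by)$ with any item learner. Give each segment the class of its first vertex, and give $\bot$ any class. Then the resulting item game satisfies, at all times,
\[
N\le\min\{2+7\eps M,\ 2n\}\qquad\text{and}\qquad Z\le L+c_\eps\,h(b),
\]
where $c_\eps$ depends only on $\eps$.
\end{theorem}

For small constant $\eps$, the term in $N$ in the bounds of Section~\ref{s:items} is thus absorbed by the left-hand side. This leads to our two algorithms.
\begin{itemize}
\item \SD\ is Algorithm~\ref{a:segments} with \LD\ and $\eps=1/336$.
\item \SC\ is Algorithm~\ref{a:segments} with $\eps=2^{-17}$, run in phases $q=1,\ldots,\lceil2\log n\rceil$. Phase $q$ uses a fresh copy of \CA\ and lasts for $2^q$ mistakes. The state of Algorithm~\ref{a:segments} is kept across phases. If the last phase ends, the algorithm from then on predicts the label it has most recently seen for the pair since that time, or $0$ if there is none.
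\end{itemize}

\begin{proposition}\label{p:combined}
On any labeled graph $(G,\by)$, \SD\ satisfies $M\le 8L+\cO(h(b))$. If $(G,\by)$ and $L$ are fixed in advance, \SC\ satisfies $\E[M]=\cO(\Lambda\log^8\Lambda)$, where $\Lambda=2+L+h(b)$.
\end{proposition}

\section{Optimal and fast prediction on known graphs}\label{s:known}
When $G$ is known we draw a uniformly random spanning tree $T$, and list the vertices in the order in which a depth-first traversal of $T$ first visits them. Joining consecutive vertices gives a path $S$, the {\em spine} of~\cite{hlp08}. We run our algorithms on the graph $S$, with all of $S$ as the initial segment. No vertex is ever loose, so paths and weights play no role, and $u,v$ are just the segments containing $i,j$.

\begin{theorem}\label{t:known}
Let $(G,\by)$ and $L$ be fixed before $T$ is drawn. The pairs and the corruptions may be chosen adaptively.
\begin{enumerate}
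\item \SD\ on the spine satisfies $\E[M]\le 8L+\cO\bigl(\varphi\log\frac{en}{\varphi}\bigr)$.
\item \SC\ on the spine satisfies $\E[M]=\cO(\Lambda\log^8\Lambda)$, where $\Lambda=2+L+\varphi\ln\frac{en}{\varphi}$.
\end{enumerate}
\end{theorem}
By Proposition~\ref{p:lower}, the first bound is optimal up to a constant as a function of $\varphi$, $n$ and $L$. It also improves on the exponential-time bound $\cO(\varphi\log K\log n)$ of~\cite{ghp13}. For $L=0$ the second bound is $(\varphi\log n)^{1+o(1)}$, against $\cO(\varphi^2\log^4n)$ for the Perceptron.

\subsection{Implementing the two algorithms}
We store the segments as intervals of one array, so that finding the segment of a vertex is a predecessor search. The only expensive step of \CA\ is a resolution, and its work can be spread over later rounds. The following statement covers both models. In it, $\ell$ is the length of the supplied path, and $\ell=0$ on a spine.

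\begin{theorem}\label{t:time}
After $\cO(n)$ initialization, not counting the sampling of $T$, the following hold.
\begin{enumerate}
\item \SD\ takes time $\cO(\ell+\log\log n)$ per round, plus $\cO(\min\{n,M\}^2)$ on mistaken rounds.
\item At the price of doubling its mistake bound, \SC\ can be implemented so that every round takes $\cO(\ell+\log\log n)$ steps and $\cO(1)$ dictionary operations. This is expected time $\cO(\ell+\log\log n)$ with hashing, and worst-case time $\cO(\ell+\log n)$ with search trees.
\end{enumerate}
\end{theorem}

\section{The case of an unknown graph}\label{s:unknown}
Suppose now that the learner initially knows only $n$, and sees $G$ only through the supplied paths. No spine can be built in advance. The algorithm of~\cite{ghp13} instead learns a sparse linear classifier over pairs of edges. That classifier has $1$-norm of order $|\Phi^G|^2$, and the mistake bound squares this norm, which explains the fourth power.

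Algorithm~\ref{a:segments} never looks at $G$ outside the supplied paths, so we can simply start it with no segment. The next theorem is then Proposition~\ref{p:combined} together with $h(b)\le h(2|\Phi^G|)\le 2h(|\Phi^G|)$.

\begin{theorem}\label{t:unknown}
In the unknown graph model, with adaptively chosen pairs, paths and corruptions, the following hold.
\begin{enumerate}
\item \SD\ is deterministic, and for every labeling $\by$ with respect to which at most $L$ labels are corrupted,
\[
M\le 8L+\cO\bigl(h(|\Phi^G|)\bigr).
\]
In particular, $M=\cO\bigl(|\Phi^G|\log\frac{en}{|\Phi^G|}\bigr)$ if $L=0$ and $|\Phi^G|\le n$.
\item If $(G,\by)$ and $L$ are fixed in advance, \SC\ satisfies $\E[M]=\cO(\Lambda\log^8\Lambda)$, where $\Lambda=2+L+h(|\Phi^G|)$.
\end{enumerate}
\end{theorem}
Part 1 holds for all labelings at once, so the adversary may also place the cut-edges adaptively, as in~\cite{ghp13}. The time per round is $\cO(n^2)$, as it is there. The bound matches Proposition~\ref{p:lower}, which holds even for learners that know the graph. In the worst case over graphs with a given cut-size, advance knowledge of the graph is therefore worth only a constant factor.

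\begin{remark}
Our optimality claims concern the worst case over graphs. On a particular known graph the logarithm may be avoidable. For example, if the resistance diameter is very small, the bound of~\cite{lmht20} applied to $G$ itself can be smaller than ours. Weighted Majority~\cite{lw94} over the two algorithms attains the better bound up to a constant. We have not optimized our constants, which are large, or the exponent $8$. We do not know whether the optimal mistake bound can be reached with polylogarithmic time in every round.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{s:items}}\label{ap:items}

\begin{proof}[Proof of Proposition~\ref{p:logdet}]
The row and column of an item not yet queried remain those of the identity. We may therefore regard $W$ as an $N\times N$ matrix from the start. Let $A=W^{-1}$. By the Sherman--Morrison formula, \eqref{e:update} is the update
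\[
A\leftarrow A+\tfrac{\sigma}{12}\,\bx\bx^\top,
\]
which multiplies $\det A$ by $1+\sigma p/12$. The matrix $A$ stays positive definite, because $\sigma=-1$ occurs only when $p<3<12$.

Let $Y_{uv}=[\mathrm{class}(u)=\mathrm{class}(v)]$ and $U=I+Y$. The matrix $Y$ is positive semidefinite with unit diagonal, so $\det U\ge1$ and $\tr U=2N$. For $u\ne v$, the value $\bx^\top U\bx$ is $2$ if the classes agree and $4$ if they differ. Define
\[
\Psi=\tr(AU)-\ln\det(AU)-N .
\]
This is the sum of $\lambda-\ln\lambda-1$ over the eigenvalues $\lambda>0$ of $AU$, so $\Psi\ge0$. Initially $\Psi\le N$. A mistake changes $\Psi$ by
\[
\Delta=\frac{\sigma}{12}\,\bx^\top U\bx-\ln\Bigl(1+\frac{\sigma p}{12}\Bigr).
\]
Suppose first that $u\ne v$ and the round is not noisy. If the label is $0$, then $p\ge3$ and $\Delta\le\frac16-\ln\frac54<-\frac1{24}$. If the label is $1$, then $p<3$ and $\Delta\le-\frac13-\ln\frac34<-\frac1{24}$. If $u\ne v$ and the round is noisy, each of these bounds increases by $\frac16$. A mistake with $u=v$ is noisy and has $\Delta=0\le-\frac1{24}+\frac16$. Summing over the mistakes gives $0\le N-M/24+Z/6$, as claimed.

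A prediction reads at most four entries of $W$, and an update has rank one. The padding of $W$ can be postponed until the next update.
\end{proof}

To analyze \CA\ we assign classes to the items of all layers: an item $w'$ created by resolving $w$ receives the class of $w$. Every class is then determined when its item is created. Let $N_r$ be the number of items of layer $r$, and $M_r$ the number of mistaken rounds that reach layer $r$. Let $Z_r$ be the number of those rounds that are noisy with respect to the pair received by layer $r$. Put
\[
\mu_r=\E[M_r],\qquad \nu_r=k_r\,\E[N_r],\qquad \zeta_r=\E[Z_r].
\]
We repeatedly use the following consequence of conditioning on the past. Layer $r$ flips at most $B$ coins. If $\xi_s$ is a bounded quantity determined before its $s$-th flip, then
\begin{equation}\label{e:coin}
\E\Bigl[\sum_s\xi_s\,[\text{flip $s$ succeeds}]\Bigr]=\frac1{k_r}\,\E\Bigl[\sum_s\xi_s\Bigr].
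\end{equation}
This holds against an adaptive adversary, since each coin is independent of all that precedes it.

\begin{lemma}\label{l:count}
For every $r\ge0$,
\[
\mu_r-\mu_{r+1}\le 2\zeta_r+4\nu_r+\frac{\mu_r}{2}
\qquad\text{and}\qquad
\nu_{r+1}\le\frac1{32}\Bigl(\nu_r+\frac{\mu_r}{4}\Bigr).
\]
\end{lemma}
\begin{proof}
All counts refer to layer $r$, and $k=k_r$. Let $P$ and $Q$ be the numbers of primary and secondary links created, and $D$ the number of links deleted. A mistake charges at most two links, so $8kD\le2M_r$. At the end each item holds at most one link of each kind. Hence $P\le N_r+D$ and $2P+Q\le3N_r+2D$, which gives
\begin{equation}\label{e:links}
k\,\E[P]\le\nu_r+\frac{\mu_r}4,\qquad k\,\E[2P+Q]\le3\nu_r+\frac{\mu_r}2 .
\end{equation}
Each item of layer $r+1$ is created together with exactly $k$ primary links, so $P=kN_{r+1}$. Thus $\nu_{r+1}=\frac{k^2}{32}\E[N_{r+1}]=\frac k{32}\E[P]$, and the second claim follows.

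Let $M_a$ and $M_c$ count the mistakes in cases (a) and (c). Let $J^+$ and $J^-$ count the mistakes in case (b) that insert and delete the queried edge, respectively. Then
\[
M_r-M_{r+1}=M_a+J^++J^-+M_c .
\]
Every mistake in case (a) is noisy. Match each round counted by $J^-$ with the round that last inserted the same edge. The two rounds give opposite labels to the same pair, so one of them is noisy. These matched pairs of rounds are disjoint, so $M_a+J^-\le Z_r$.

Let $R$ be the number of resolutions. An inserted edge is deleted by a later mistake, or removed at a resolved item, or removed at an item that becomes bound, or still present at the end. Degrees never exceed $k$, so
\[
J^+\le J^-+kR+kP+kN_r .
\]
By \eqref{e:coin}, $\E[R]=k\,\E[N_{r+1}]=\E[P]$ and $\E[M_c]=k\,\E[Q]$. Altogether
\[
\mu_r-\mu_{r+1}\le 2\zeta_r+\nu_r+k\,\E[2P+Q],
\]
and \eqref{e:links} gives the first claim.
\end{proof}

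\begin{lemma}\label{l:noise}
For every $r\ge0$, $\zeta_{r+1}\le81\,\zeta_r$.
\end{lemma}
\begin{proof}
Let $k=k_r$. Call an edge or a link of layer $r$ {\em false} if it joins items of different classes. An edge is inserted only on a mistake with label $0$, so there are at most $Z_r$ insertions of false edges.

When $w$ is resolved and the coin succeeds, the false primary links created correspond exactly to the false edges at $w$. These edges are removed whatever the coin shows, so each insertion plays this role at most once. Apply \eqref{e:coin} with $\xi_s$ equal to the number of false edges at the item being resolved, and $\xi_s=0$ for the flips of case (c). The expected number of false primary links is then at most $\zeta_r/k$. Each is charged at most $8k$ times, so the expected number of charges to false primary links is at most $8\zeta_r$.

Now consider a mistake in case (c). Its label is $0$. If the round is not noisy at layer $r$ and the primary link of $v$ is not false, then $u$, $v$ and the target of that link all have the same class. Hence the expected number of flips that could create a false secondary link is at most $\zeta_r+8\zeta_r$. By \eqref{e:coin}, the expected number of false secondary links is at most $9\zeta_r/k$, and they receive at most $72\zeta_r$ charges in expectation.

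Finally, a mistaken round that is noisy at layer $r+1$ is either noisy at layer $r$ or charges a false link of layer $r$. So $\zeta_{r+1}\le(1+8+72)\zeta_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cascade}]
Let $d=\lceil\log\log B\rceil$, so that $k_d>B$. A resolution in layer $d$ needs $k_d$ edges, each inserted by a different mistake, so none takes place. Layer $d+1$ is therefore empty, and $\mu_{d+1}=0$. We show by downward induction on $r$ that
\[
\mu_r\le16\,\nu_r+256^{\,d+1-r}\zeta_r .
\]
This holds for $r=d+1$. Suppose it holds for $r+1$, and put $\beta=256^{\,d-r}\ge1$. Lemmas~\ref{l:count} and~\ref{l:noise} give
\[
\mu_r\le 2\zeta_r+4\nu_r+\frac{\mu_r}2+16\,\nu_{r+1}+\beta\zeta_{r+1}
\le\frac92\,\nu_r+\frac58\,\mu_r+(2+81\beta)\zeta_r .
\]
Since $\mu_r\le B$ is finite, we may rearrange:
\[
\mu_r\le12\,\nu_r+\Bigl(\frac{16}3+216\beta\Bigr)\zeta_r\le16\,\nu_r+256\beta\,\zeta_r .
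\]
This completes the induction. At $r=0$ we have $16\nu_0=2^{10}\E[N]$, and $256^{\,d+1}\le2^{16}(\log B)^8$ because $2^d\le2\log B$.
\end{proof}

\subsection{Proofs for Section~\ref{s:graphs}}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $d=\lfloor\log((n-1)/\kappa)\rfloor\ge1$. Take $\kappa$ edge-disjoint subpaths with $2^d$ edges each, and choose one edge in each, uniformly and independently. Let the class alternate between two values exactly at the chosen edges.

In each subpath, present the pair formed by its left endpoint and its midpoint. The label is $1$ exactly when the chosen edge lies in the left half. Continue in the half that contains the chosen edge, for $d$ rounds in all. After all subpaths are done, present any pair $L$ times with independent uniform labels. At most $L$ labels are corrupted, and each of the $\kappa d+L$ labels is a fair coin given the past. The expected number of mistakes is thus $(\kappa d+L)/2$, and some outcome of our random choices attains at least this value. Finally, $\ln(en/\kappa)=\cO(d)$.
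\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:reduction}]
{\em The number of items.} Weights never decrease, and initially they are all zero. The set $X$ consists of at most two ends, each of weight less than $1$. A mistake therefore raises $\sum_{x\in V}a(x)$ by at most $2\eps$, and $\sum_{x\in V}w(x)$ by at most $3\eps$. A vertex never becomes loose again, so the segments created in Step~1 are pairwise disjoint. Each has weight at least $1$, so there are at most $3\eps M$ of them.

At most $2M$ strikes are given. Hence at most $2\eps M$ segments are halved, and this creates at most $4\eps M$ items. With $\bot$ and the initial segment, we get $N\le2+7\eps M$. Moreover, the vertex sets of all segments ever created are distinct and nonempty, and any two are nested or disjoint. There are at most $2n-1$ such sets, so $N\le2n$.

\smallskip
{\em The sources of noise.} Call a segment {\em mixed} if it contains vertices of two classes. We claim that in a noisy round of the item game at least one of the following holds:
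\begin{enumerate}
\item[(i)] the label is corrupted;
\item[(ii)] $X$ contains a boundary vertex;
\item[(iii)] $u$ or $v$ is a mixed segment.
\end{enumerate}
Suppose that (ii) and (iii) fail. Then no edge incident to $X$ is a cut-edge. If $u=v=\bot$, all of $\pi$ lies in $X$, so $y_i=y_j$. Otherwise let $x$ be the first non-loose vertex of $\pi$. All earlier vertices lie in $X$, so $y_i=y_x$. Since $u$ is not mixed, $y_x=\mathrm{class}(u)$. In the same way $y_j=\mathrm{class}(v)$. In both cases $[y_i\ne y_j]=[\mathrm{class}(u)\ne\mathrm{class}(v)]$, so the round is noisy only if (i) holds. This proves the claim. Event (i) occurs at most $L$ times, and it remains to count the mistaken rounds with (ii) or (iii).

\smallskip
{\em Event (ii).} After the first $b$ mistakes, every weight is at least $\eps b/n$. Suppose that a vertex lies in $X$ for the $s$-th time among the later mistaken rounds. Its weight is then at least $(1+\eps)^{s-1}\eps b/n$, and it is less than $1$. Thus $s\le1+\log_{1+\eps}(n/(\eps b))$. We sum over the $b$ boundary vertices and add the first $b$ mistakes. The number of mistaken rounds with (ii) is at most
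\begin{equation}\label{e:ii}
b\Bigl(2+\log_{1+\eps}\frac{n}{\eps b}\Bigr).
\end{equation}

\smallskip
{\em Event (iii).} A mixed segment has at least two vertices, so it receives at most $1/\eps$ strikes. Define the {\em scale} of a segment with $s$ vertices as $\lceil\log s\rceil$. Halving strictly decreases the scale, so all segments of a given scale, over the whole run, are pairwise disjoint. A mixed segment of scale $t\ge1$ has more than $2^{t-1}$ vertices. Being a path of $G$, it also contains a boundary vertex. Hence there are at most $\min\{b,n/2^{t-1}\}$ of them. The number of mistaken rounds with (iii) is therefore at most
\begin{equation}\label{e:iii}
\frac1\eps\sum_{t\ge1}\min\Bigl\{b,\frac n{2^{t-1}}\Bigr\}\le\frac b\eps\Bigl(3+\log\frac nb\Bigr).
\end{equation}
Since $b\le n$, the sum of \eqref{e:ii} and \eqref{e:iii} is at most $c_\eps\,b\ln(en/b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:combined}]
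For \SD, Proposition~\ref{p:logdet} and Theorem~\ref{t:reduction} give
\[
M\le24\Bigl(2+\frac{7M}{336}\Bigr)+4Z=48+\frac M2+4Z .
\]
Hence $M\le96+8L+8c_\eps h(b)$. The additive constant is absorbed because $h(b)\ge b\ge2$.

For \SC, condition on the history up to the start of phase $q$. The phase is an item game stopped no later than its $2^q$-th mistake. Fewer than $2^{q+1}$ mistakes are made in phases $1,\ldots,q$ together. By Theorem~\ref{t:reduction}, this game always has at most $2+14\eps2^q$ items and at most $c\Lambda$ noisy mistakes, for an absolute constant $c$. Note that $2^{10}\cdot14\eps<1/8$. By Theorem~\ref{t:cascade} and Markov's inequality, the conditional probability that phase $q$ is completed is at most
\[
\frac18+\frac{2^{11}+2^{16}c\,\Lambda\,q^8}{2^q}.
\]
There is an integer $q_0$ with $2^{q_0}=\cO(\Lambda\log^8\Lambda)$ such that this is at most $1/4$ for all $q\ge q_0$. Phase $q_0+s$ is then reached with probability at most $4^{-s}$. So the number $M'$ of mistakes made during the phases satisfies
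\[
\E[M']\le2^{q_0+1}+\sum_{s\ge1}2^{q_0+s}4^{-s}=3\cdot2^{q_0}.
\]
Suppose that the last phase ends, so that $M'\ge n^2$. From then on, each mistake is either the first occurrence of a pair, or has a label different from that of the previous occurrence. In the second case one of these two labels is corrupted. There are thus at most $n^2+2L$ further mistakes. In all cases $M\le2M'+2L$, and the bound follows.
\end{proof}

\subsection{Proofs for Section~\ref{s:known}}

\begin{proof}[Proof of Theorem~\ref{t:known}]
A depth-first traversal crosses each edge of $T$ at most twice. If two consecutive vertices of $S$ have different classes, it crosses a cut-edge between their first visits. Hence $|\Phi^S|\le2|\Phi^T|$, as observed in~\cite{hlp08}, and $S$ has $b_S\le4|\Phi^T|$ boundary vertices. Put $s=1+4|\Phi^T|/\varphi$. Then
\[
h(b_S)\le h(s\varphi)\le s\,h(\varphi)\qquad\text{and}\qquad\E[s]=5 .
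\]
Also $1\le\varphi\le n-1$, since $1\le|\Phi^T|\le n-1$ for every $T$. Part~1 follows by applying Proposition~\ref{p:combined} to $(S,\by)$ and averaging over $T$.

For Part~2 we need a second moment, which we bound as in~\cite{ghp13}. Distinct edges $e,f$ satisfy $\Pr(e,f\in T)\le\Pr(e\in T)\Pr(f\in T)$~\cite[Chapter 4]{lp16}. Therefore $\E[|\Phi^T|^2]\le\varphi+\varphi^2\le2\varphi^2$, and $\E[s^2]\le41$. Given $T$, we have $2+L+h(b_S)\le s\Lambda$. So Proposition~\ref{p:combined} bounds the conditional expectation of $M$ by a constant times
\[
s\Lambda\log^8(s\Lambda)\le s(1+\log s)^8\,\Lambda\log^8\Lambda=\cO\bigl(s^2\Lambda\log^8\Lambda\bigr),
\]
where we used $\log\Lambda\ge1$. Averaging over $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
When a segment is created at initialization or in Step~1, we give its vertices, in order, the next unused positions in $\{1,\ldots,n\}$. Every segment is then an interval of positions. We store its name, length and strikes at its leftmost position. These leftmost positions are kept in a van Emde Boas tree~\cite{veb77}, which is initialized in time $\cO(n)$ and supports insertion and predecessor search in worst-case time $\cO(\log\log n)$. Finding $u$ and $v$ takes two searches, and halving a segment takes one insertion. Scanning the ends of $\pi$ and updating their weights takes time $\cO(\ell)$. So Algorithm~\ref{a:segments} spends $\cO(\ell+\log\log n)$ per round outside the item learner. Part~1 now follows from Proposition~\ref{p:logdet} and the bound on $N$ in Theorem~\ref{t:reduction}.

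In \SC\ every phase has $B=\cO(n^2)$, so there are $\cO(\log\log n)$ layers by Theorem~\ref{t:cascade}. Each $k_r$ in use is a power of two with $\cO(\log n)$ bits, so a coin flip takes constant time. We store the graphs $H$ as doubly linked adjacency lists, with a dictionary that locates an edge from its endpoints. Layers are allocated on demand and item records are stamped with the phase number, so a new phase starts in constant time. Apart from resolutions, a round costs $\cO(1)$ steps per layer, and $\cO(1)$ dictionary operations in the last layer it reaches. After the last phase a round costs $\cO(1)$ dictionary operations. All dictionaries have $\cO(n^2)$ entries.

A resolution that removes $s$ edges in total has $s\ge k_r$, and takes $\cO(s)$ steps and dictionary operations. We spread this work over the next $s$ rounds. In these {\em idle} rounds the whole algorithm predicts $0$ and discards the example. Whether a round is idle is determined by the past. The other rounds therefore form an adaptively chosen sequence with at most $L$ corrupted labels, to which our mistake bounds apply. Each removed edge was inserted by its own mistake in that sequence. So there are at most as many idle rounds as such mistakes, and the bound at most doubles.
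\end{proof}

\end{document}
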